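# A SHARP RELAXATION OF THE CONVEXITY CONDITION FOR THE SYMMETRIC HIGHER-ORDER POWER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kofidis and Regalia showed that the symmetric higher-order power method (S-HOPM) converges when the form $g$ of a supersymmetric tensor of even order $N$ is convex. Later general guarantees enforce convexity by a shift. This paper proves convergence of the unshifted method under a weaker condition, for tensors of any order: it suffices that the initial value of $g$ be positive and that, at unit vectors where $g$ is at least this value, $g^{2/N}$ have positive Laplacian in every plane through the origin. The constant in this condition is optimal in every order, and no continuous relaxation depending on the slope of $g$ is valid for all orders. Guarantees for arbitrary tensors of even order are also obtained. The iterates converge whenever the initial value exceeds $N-1$ times the spectral distance to the convex tensors, or $2-2/N$ times the negative part of the least eigenvalue of the square matrix unfolding. Both constants are best possible.

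**Key words.** supersymmetric tensors, rank-1 approximation, higher-order power method, subharmonic functions

**AMS subject classifications.** 15A18, 15A69, 65F15

## 1. Introduction

A supersymmetric tensor $\mathcal T$ of order $N$ is an $N$-way array that is unchanged by permutations of its indices. It is determined by the form $g(u)=\sum \mathcal T_{i_1,\dots,i_N}u_{i_1}\cdots u_{i_N}$, and its best rank-1 approximation is found by maximizing $|g|$ on the unit sphere [3]. The S-HOPM attempts this by repeatedly replacing $u$ with the normalized gradient of $g$ at $u$. It has no parameters and needs one tensor contraction per step, but it can fail to converge.

Kofidis and Regalia [8, Theorem 4] proved that the method is monotone, with convergent objective values, if $N$ is even and $g$ is convex or concave. Subsequent work has kept this hypothesis and changed the iteration to meet it. Shifts that make the objective convex were introduced by Regalia and Kofidis [14], Erdogan [4], and Kolda and Mayo [9], and an adaptive shift enforces convexity locally [10]. The generalized power method of [6] also assumes convexity. The closest result to ours is due to Kileel and Pereira [7]. With a convexifying shift, they prove that the iterates themselves converge, and that the limit satisfies the second-order optimality condition for almost every initialization. The results known to us for the unshifted method without convexity either are local near an attracting fixed point [9, 13] or require special structure, such as near-orthogonal decomposability [2]. The nonsymmetric power method, which needs $N$ contractions per sweep, converges without such assumptions [5, 15].

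Convexity is restrictive in blind source separation (BSS), the application that motivated [8]. The fourth-order cumulant form is convex or concave when all source kurtoses have the same sign. One source of the opposite sign can destroy this property, and so can an arbitrarily small estimation error.

Our purpose is to determine how far the hypothesis can be weakened with the algorithm left unchanged. When $g$ is restricted to a plane, the S-HOPM becomes a map of a circle. For a positive form, convexity says that all these maps have nonnegative derivative. We prove that a derivative greater than $-1$ is enough, and that this is needed only where $g$ is at least its initial value, assumed positive. We then give explicit levels above which the method converges for any tensor of even order, and we show that all the constants are optimal.

The main tool is a comparison argument along great circles, which replaces the gradient inequality of [8]. It is a form of the classical comparison principle for trigonometrically convex functions [12], and the improvement resembles the passage from step size $1/L$ to $2/L$ in gradient methods. Once ascent is known, we conclude with the Łojasiewicz argument [1] and a saddle-avoidance argument [11], as was done in [7].

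Section 2 collects definitions, and section 3 states the problem. The convergence theorem is proved in section 4. Section 5 treats arbitrary tensors of even order and gives applications. Sharpness is established in section 6, and section 7 concludes.

**1.1. Notation.** All tensors are real and supersymmetric, of order $N\ge2$ and dimension $M\ge2$. We write $\mathcal T[x_1,\dots,x_N]$ for the associated multilinear form, so that $g(u)=\mathcal T[u,\dots,u]$. The spectral norm $\|\mathcal T\|_\sigma$ is the maximum of $|\mathcal T[x_1,\dots,x_N]|$ over unit vectors. A tensor is called convex if its form is convex. The unit sphere is $\Sigma$, and
$$\Sigma_c=\{u\in\Sigma: g(u)\ge c\}.$$
Stationary points are those of $g|_\Sigma$. Such a point is nondegenerate if the Hessian of $g|_\Sigma$ is nonsingular there.

## 2. Basic definitions

DEFINITION 1 (turning rate). *For orthonormal $u,v$, let*
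$$t_0=g(u),\qquad t_1=\mathcal T[u,\dots,u,v],\qquad t_2=\mathcal T[u,\dots,u,v,v].$$
*If $t_0>0$, the turning rate at $(u,v)$ is*
$$\kappa(u,v)=(N-1)\,\frac{t_0t_2-t_1^2}{t_0^2+t_1^2}.$$

The Hessian of $g$ at $u$, restricted to the span of $u$ and $v$, is $N(N-1)\begin{pmatrix}t_0&t_1\\t_1&t_2\end{pmatrix}$. Hence $\kappa\ge0$ for convex forms.

To interpret $\kappa$, put $\gamma(s)=u\cos s+v\sin s$ and $G(s)=g(\gamma(s))$, and evaluate the $t_j$ at $(\gamma(s),\gamma'(s))$. Then
$$G=t_0,\qquad G'=Nt_1,\qquad G''=N(N-1)t_2-Nt_0. \tag{2.1}$$
Where $G>0$, the gradient of the restriction of $g$ to the plane has polar angle
$$F(s)=s+\arctan(t_1/t_0),\tag{2.2}$$
and (2.1) gives $F'=\kappa$.

There is a second interpretation. For $\mu\ge0$ define
$$R_\mu=t_0+(N-1)t_2-\frac{(N-2)t_1^2}{t_0+\mu}.$$
By (2.1), the function $H=(G+\mu)^{2/N}$ satisfies
$$H''+4H=2(t_0+\mu)^{2/N-1}(R_\mu+2\mu). \tag{2.3}$$
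Moreover,
$$t_0R_0=(t_0^2+t_1^2)(1+\kappa).\tag{2.4}$$
The Laplacian of $r^2H(s)$ in polar coordinates is $H''+4H$. Taking $\mu=0$, we see that *$\kappa(u,v)>-1$ if and only if the restriction of $g^{2/N}$ to the span of $u$ and $v$ has positive Laplacian at $u$.*

DEFINITION 2 (square matrix unfolding). *For $N=2L$, the square unfolding $T$ is the symmetric $M^L\times M^L$ matrix with*
$$(x_1\otimes\cdots\otimes x_L)^TT(x_{L+1}\otimes\cdots\otimes x_N)=\mathcal T[x_1,\dots,x_N].$$

The next notion is needed only for statements about almost every initialization.

DEFINITION 3 (regular form). *The form $g$ is regular if there is a subspace $W$, with orthogonal projector $P_W$, such that $g=g\circ P_W$ and the Hessian determinant of $g|_W$ is not identically zero.*

Positive definite forms are regular. Indeed, at a minimizer on $\Sigma$, (2.1) gives $t_1=0$ and $(N-1)t_2\ge t_0>0$ for every $v$, so $\nabla^2g$ is positive definite there. Nonzero convex forms are also regular: $g^{1/N}$ is then a seminorm, and we take $W$ to be the orthogonal complement of its kernel.

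## 3. Problem statement

The iteration under study is Algorithm 2 of [8].

ALGORITHM 1 (S-HOPM). *Given $u_0\in\Sigma$, compute*
$$u_{k+1}=S(u_k),\qquad S(u)=\frac{\nabla g(u)}{\|\nabla g(u)\|},\qquad k=0,1,\dots.$$

We consider positive values of $g$. Negative values are handled by passing to $-\mathcal T$, which changes the iterates only by signs.

Let $g(u)>0$, and let $\delta(u)$ be the angle between $u$ and $S(u)$. Since $u^T\nabla g(u)=Ng(u)$, we have $\delta(u)<\pi/2$, and $\delta(u)=0$ exactly at stationary points. At any other point, let $v$ be the unit vector along the gradient of $g|_\Sigma$. Then
$$S(u)=u\cos\delta+v\sin\delta,\qquad \tan\delta=t_1/t_0,\qquad \|\operatorname{grad} g|_\Sigma\|=Nt_0\tan\delta. \tag{3.1}$$
At a stationary point $u_*$ with $g(u_*)>0$, the derivative of $S$ is the symmetric operator $J$ on $u_*^\perp$ given by
$$v^TJv=(N-1)t_2/t_0=\kappa(u_*,v).$$
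The Hessian of $g|_\Sigma$ there is $Ng(u_*)(J-I)$.

DEFINITION 4 (reliability). *Let $c>0$. The S-HOPM is reliable above $c$ if the following hold.*

(R1) *For every $u_0\in\Sigma_c$, we have $g(u_{k+1})>g(u_k)$ unless $u_k$ is stationary, the sum $\sum_k\|u_{k+1}-u_k\|$ is finite, and $u_k$ converges to a stationary point $u_*$.*

(R2) *If $u_*$ is nondegenerate, the convergence is at least R-linear.*

(R3) *If $g$ is regular, then for almost every $u_0\in\Sigma_c$ the Hessian of $g|_\Sigma$ at $u_*$ is negative semidefinite.*

Almost every tensor has a regular form. Almost every tensor also has only nondegenerate stationary points. This follows from parametric transversality, because $\mathcal T\mapsto\operatorname{grad}g|_\Sigma(u)$ is onto $u^\perp$ for each $u$. For tensors with both properties, reliability gives linear convergence to a strict local maximizer from almost every point of $\Sigma_c$.

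In general, (R3) cannot be strengthened to local maximality, even for convex forms. The form $\alpha(x^2+y^2)^2+xy^3$ is convex for large $\alpha$. On the unit circle it has $G(s)=\alpha+s^3+O(s^5)$ and $F(s)=s+3s^2/(4\alpha)+O(s^3)$, so all small negative angles are attracted to an inflection point.

The problem is to find weak conditions for reliability. The following example shows what must be excluded.

*Example* 1. Let $N$ be even and $g=(x^2-y^2)^{N/2}$. On each component of $\{g>0\}$, the map $S$ is a reflection in a coordinate axis. Thus $\kappa\equiv-1$ there, and every nonstationary point has period two.

## 4. Convergence of the S-HOPM

**4.1. A single step.** The main theorem uses the next lemma with $\mu=0$. Positive $\mu$ will be needed in section 5.

LEMMA 1 (ascent). *Let $c>0$ and $\mu\ge0$. Suppose that*
$$R_\mu>\Big(2-\frac4N\Big)\frac{\mu\,(t_0-c)}{c+\mu}\quad\text{for all orthonormal }u,v\text{ with }u\in\Sigma_c. \tag{4.1}$$
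*Then $g(S(u))>g(u)$ for every nonstationary $u\in\Sigma_c$.*

*Proof.* Take $v$ and $\delta$ as in (3.1), so that $S(u)=\gamma(\delta)$. Put $a=g(u)\ge c$ and
$$Y(s)=(G(s)+\mu)^{2/N}-\mu(a+\mu)^{2/N-1}.$$
By (2.1) and (3.1),
$$Y(0)=a(a+\mu)^{2/N-1}>0,\qquad Y'(0)=2Y(0)\tan\delta .$$
At any $s$ with $G(s)\ge a$, equation (2.3) gives
$$Y''+4Y=2(t_0+\mu)^{2/N-1}\left[R_\mu-2\mu\left(\Big(\frac{t_0+\mu}{a+\mu}\Big)^{1-2/N}-1\right)\right].$$
By concavity of $x^{1-2/N}$,
$$\Big(\frac{t_0+\mu}{a+\mu}\Big)^{1-2/N}-1\le\Big(1-\frac2N\Big)\frac{t_0-a}{a+\mu}\le\Big(1-\frac2N\Big)\frac{t_0-c}{c+\mu}.$$
Hence (4.1) implies $Y''+4Y>0$ wherever $G\ge a$.

Since $G'(0)>0$, we have $G(s)>a$ for small $s>0$. Suppose that $G$ first returns to the value $a$ at some $s\in(0,\delta]$. Variation of constants gives
$$Y(s)=Y(0)\,\frac{\cos(2s-\delta)}{\cos\delta}+\frac12\int_0^s\sin\big(2(s-r)\big)\,(Y''+4Y)(r)\,dr. \tag{4.2}$$
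The first term is at least $Y(0)$, because $|2s-\delta|\le\delta$. The integral is positive, because $s<\pi/2$ and $G\ge a$ on $[0,s]$. So $Y(s)>Y(0)$, which contradicts $G(s)=a$. Therefore $G>a$ on all of $(0,\delta]$. □

**4.2. The whole sequence.**

LEMMA 2 (ascent implies reliability). *Under (4.1), the S-HOPM is reliable above $c$.*

*Proof.* By Lemma 1, $S$ maps the compact set $\Sigma_c$ into itself. Condition (4.1) also implies
$$t_0+(N-1)t_2>0\quad\text{for all orthonormal }u,v\text{ with }u\in\Sigma_c. \tag{4.3}$$

We first show that, for some $\beta>0$,
$$g(S(u))-g(u)\ge\beta\,\delta(u)^2\qquad(u\in\Sigma_c). \tag{4.4}$$
If not, the quotient $(g(S(u))-g(u))/\delta(u)^2$ tends to zero along a sequence of nonstationary points. We may assume that the pairs $(u,v)$ of (3.1) converge along this sequence. By Lemma 1 and continuity, the limit of $u$ is stationary, so $\delta\to0$. Taylor's formula, (2.1), and (3.1) give, uniformly on $\Sigma_c$,
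$$G(\delta)-G(0)=\frac N2\big(t_0+(N-1)t_2\big)\delta^2+O(\delta^3).$$
By (4.3) the quotient has a positive limit. This contradiction proves (4.4).

(R1) Let $g_*=\lim g(u_k)$, $e_k=g_*-g(u_k)$, and $\delta_k=\delta(u_k)$. If some $e_k=0$, the sequence is constant from then on, so assume all $e_k>0$. On $\Sigma_c$ the angle $\delta$ is bounded away from $\pi/2$. Thus $\|\operatorname{grad}g|_\Sigma\|=O(\delta)$ by (3.1).

The Łojasiewicz inequality states that an analytic function $f$ satisfies $|f-f(p)|^\rho\le C\|\operatorname{grad}f\|$ near any point $p$, for some $C$ and some $\rho\in[1/2,1)$; see [1]. Cover the compact level set $\{u\in\Sigma:g(u)=g_*\}$ by finitely many such neighborhoods. We obtain $e_k^\rho\le C\delta_k$ for all large $k$, with a single $\rho$ and $C$. Concavity and (4.4) then yield
$$e_k^{1-\rho}-e_{k+1}^{1-\rho}\ge(1-\rho)e_k^{-\rho}\beta\delta_k^2\ge\frac{(1-\rho)\beta}{C}\,\delta_k .$$
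Hence $\sum_{j\ge k}\delta_j=O(e_k^{1-\rho})$. Since $\|u_{k+1}-u_k\|\le\delta_k$, the iterates converge with finite total length. Their limit is a fixed point of $S$, and so is stationary.

(R2) Near a nondegenerate limit one can take $\rho=1/2$. Then (4.4) gives $e_k-e_{k+1}\ge\beta C^{-2}e_k$ for large $k$, and $\|u_k-u_*\|=O(e_k^{1/2})$.

(R3) Let $W$ be as in Definition 3. The map $\pi(u)=P_Wu/\|P_Wu\|$ sends $\Sigma_c$ into $\Sigma_c\cap W$, satisfies $S=S\circ\pi$, and pulls null subsets of $\Sigma\cap W$ back to null sets. Also, $J$ vanishes on $W^\perp$. There is thus nothing to prove if $\dim W=1$, and otherwise we may assume $W=\mathbb R^M$. Now $\nabla g$ is a local diffeomorphism outside a null set. By homogeneity, preimages of null sets under $S$ are null.

Consider a stationary point in $\Sigma_c$ at which $J$ has an eigenvalue greater than $1$, and let $\lambda$ be the least such eigenvalue. Split the tangent space as $E_+\oplus E_-$, where $E_+$ corresponds to the eigenvalues greater than $1$. By (4.3), the other eigenvalues lie in $(-1,1]$. Choose a coordinate ball $B$ about the point on which $S-J$ has Lipschitz constant $\epsilon<(\lambda-1)/4$.

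Suppose that two orbits stay in $B$ forever and that their difference $z=z_++z_-$ satisfies $\|z_+\|\ge\|z_-\|$. The next difference $z'$ satisfies
$$\|z'_+\|\ge(\lambda-2\epsilon)\|z_+\|\ge(1+2\epsilon)\|z_+\|\ge\|z'_-\|.$$
The inequality therefore persists, and $\|z_+\|$ grows geometrically unless $z=0$. It follows that the points whose orbits stay in $B$ form a Lipschitz graph over a subset of $E_-$. This is a null set.

Countably many such balls cover all the stationary points in question. An orbit converging to one of these points eventually enters one of the corresponding null sets. Its initial point therefore lies in a countable union of null sets. □

**4.3. The convergence theorem.**

THEOREM 1 (convergence of S-HOPM). *Let $\mathcal T$ have any order $N\ge2$, and let $c>0$. Suppose that*
$$\kappa(u,v)>-1\quad\text{for all orthonormal }u,v\text{ with }u\in\Sigma_c. \tag{4.5}$$
*Then the S-HOPM is reliable above $c$. If $\kappa\ge-1+\eta$ at these pairs, with $\eta>0$, then*
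$$g(S(u))\ge g(u)\big(1+\eta\sin^2\delta(u)\big)^{N/2}\qquad(u\in\Sigma_c). \tag{4.6}$$
*Condition (4.5) holds, in particular, if*
$$\nabla^2g(u)+Ng(u)I\ \text{ is positive definite for all }u\in\Sigma_c. \tag{4.7}$$

*Proof.* By (2.4), condition (4.5) is (4.1) with $\mu=0$, so Lemma 2 applies.

For (4.6), use the proof of Lemma 1 with $Y=G^{2/N}$. On $[0,\delta]$, equations (2.3) and (2.4) give $Y''+4Y\ge2\eta Y\ge2\eta Y(0)$. Formula (4.2) at $s=\delta$ now gives $Y(\delta)\ge Y(0)(1+\eta\sin^2\delta)$.

Finally, assume (4.7) and fix $u,v$. There is an $\epsilon$ with $0\le\epsilon<t_0/(N-1)$ and $(t_0+\epsilon)(t_2+\epsilon)\ge t_1^2$. Hence
$$t_0t_2-t_1^2\ge-\epsilon\Big(t_0+\frac{t_1^2}{t_0+\epsilon}\Big)\ge-\frac{\epsilon}{t_0}(t_0^2+t_1^2),$$
and $\kappa\ge-(N-1)\epsilon/t_0>-1$. □

A convex form satisfies the hypothesis for every $c>0$, with $\eta=1$. At its zeros the gradient vanishes and the method is undefined. Theorem 1 therefore covers every run covered by [8, Theorem 4]. For even $N$ it also covers the convexified iterations of [7, 9], since these are the S-HOPM for $g+\alpha\|u\|^N$.

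The conditions $t_0>0$ and $\kappa>-1$ together say that
$$\begin{pmatrix}t_0&\sqrt{N-2}\,t_1\\ \sqrt{N-2}\,t_1&t_0+(N-1)t_2\end{pmatrix}$$
is positive definite. This matrix is linear in $\mathcal T$. The tensors that satisfy these conditions on the whole sphere thus form an open convex cone, on which the method converges from *every* initialization. This cone contains all positive definite convex forms.

*Example* 2. Let $P_b=(x^2-y^2)^2+b^2(x^2+y^2)^2$ with $0<b<1$. At the pair of coordinate vectors, $t_2=(b^2-1)/3<0$, so $P_b$ is not convex. For any positive binary form, regard $\tau=t_1/t_0$ as a function of the polar angle $\theta$. By (2.2),
$$\Lambda[\tau]:=\tau'+2(1+\tau^2)=(1+\kappa)(1+\tau^2). \tag{4.8}$$
For $P_b$, denote this function $\tau$ by $p$. Differentiation gives
$$p=-\frac{\cos2\theta\,\sin2\theta}{\cos^22\theta+b^2},\qquad \Lambda[p]=\frac{2b^2(1+b^2)}{(\cos^22\theta+b^2)^2}>0. \tag{4.9}$$
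The method therefore converges from every initialization, however small $b>0$ is. At $b=0$ it fails, by Example 1.

## 5. Arbitrary tensors of even order

We now express the admissible initial values in terms of three measures of nonconvexity:
$$d(\mathcal T)=\inf_{\mathcal C\text{ convex}}\|\mathcal T-\mathcal C\|_\sigma,\qquad \mu(\mathcal T)=\max\{0,-\lambda_{\min}(T)\},\qquad \nu(\mathcal T)=\max\{0,-\min_{u,v}t_2\}.$$
The last minimum is over orthonormal pairs. Computing $\mu(\mathcal T)$ requires only a matrix eigenvalue.

THEOREM 2 (convergence thresholds). *Let $\mathcal T$ be any supersymmetric tensor of even order $N=2L$. The S-HOPM is reliable above $c$ in each of the following cases:*

(i) $c>(N-1)\,d(\mathcal T)$;

(ii) $c>(2-2/N)\,\mu(\mathcal T)$;

(iii) $N=4$ *and* $c>3\,\nu(\mathcal T)$.

*Proof.* (i) For $u\in\Sigma$, all eigenvalues of $\nabla^2g(u)$ are at least $-N(N-1)d(\mathcal T)$. Thus (4.7) holds.

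(ii) Put $\mu=\mu(\mathcal T)$. Let $z$ be the symmetrization of $u^{\otimes(L-1)}\otimes(\alpha u+\beta v)$. Then
$$z^TTz=\alpha^2t_0+2\alpha\beta t_1+\beta^2t_2,\qquad\|z\|^2=\alpha^2+\beta^2/L.$$
Since $T+\mu I$ is positive semidefinite, $t_2\ge t_1^2/(t_0+\mu)-\mu/L$. For $t_0\ge c$ it follows that
$$R_\mu\ge t_0-\Big(2-\frac2N\Big)\mu>t_0-c\ge\Big(2-\frac4N\Big)\frac{\mu\,(t_0-c)}{c+\mu}.$$
The last step uses $(2-4/N)\mu\le c$. This is (4.1), and Lemma 2 applies.

(iii) For $N=4$, $t_0\ge c$, and any $\mu>0$,
$$R_\mu-\frac{\mu\,(t_0-c)}{c+\mu}\ge c-3\nu(\mathcal T)-\frac{2\|\mathcal T\|_\sigma^2}{\mu}.$$
The right side is positive for large $\mu$, so Lemma 2 applies again. □

Any iterate can serve as an initialization. A run therefore converges as soon as one of its values passes one of these thresholds. For instance, suppose that a convex fourth-order cumulant tensor is estimated with spectral error $\epsilon$. Then the method converges for the estimated tensor from every point whose value exceeds $3\epsilon$, whatever the dimension or rank. Sources of both signs can also be handled.

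COROLLARY 1 (mixed kurtoses). *Let $g(u)=\sum_i k_i(h_i^Tu)^4$, with any number of terms and arbitrary mixing vectors $h_i$. The S-HOPM is reliable above every*
$$c>\frac34\sum_{i:\,k_i<0}|k_i|\,\|h_i\|^4 .$$

*Proof.* For orthonormal $u,v$ we have $t_2=\sum_ik_i(h_i^Tu)^2(h_i^Tv)^2$ and $(h_i^Tu)^2(h_i^Tv)^2\le\|h_i\|^4/4$. Apply Theorem 2(iii). □

The initialization of [8, section 6] yields a convergence test that can be checked before iterating, even when $T$ is indefinite.

COROLLARY 2 (spectral initialization). *Let $N=4$ and $\mu=\mu(\mathcal T)$. Let $\lambda_1>0$ be the largest eigenvalue of $T$, with unit eigenvector $\xi$. Reshape $\xi$ into a symmetric $M\times M$ matrix, and let $u_0$ be a unit eigenvector of that matrix for an eigenvalue $\varsigma$ of largest modulus. If*
$$(\lambda_1+\mu)\varsigma^2>\tfrac52\,\mu,$$
*then the S-HOPM started at $u_0$ converges monotonically to a stationary point.*

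*Proof.* The matrix $T+\mu I-(\lambda_1+\mu)\xi\xi^T$ is positive semidefinite, and $\xi^T(u_0\otimes u_0)=\varsigma$. Hence $g(u_0)\ge(\lambda_1+\mu)\varsigma^2-\mu>3\mu/2$. Apply Theorem 2(ii). □

*Example* 3. For fourth-order tensors, the subspace power method of [7] maximizes $g(u)=\|P(uu^T)\|_F^2$, where $P$ is an orthogonal projector on the symmetric matrices. The vectors sought have $g=1$, and convergence is secured in [7] by a shift. Here
$$3t_2=\langle P(uu^T),vv^T\rangle+\tfrac12\|P(uv^T+vu^T)\|_F^2 .$$
Bessel's inequality for the orthonormal pair $uu^T,vv^T$ gives $\langle P(uu^T),vv^T\rangle^2\le t_0-t_0^2\le1/4$. Hence $3\nu\le1/2$, and no shift is needed once $g(u_k)>1/2$. This level cannot be lowered. Projection onto the span of $\operatorname{diag}(1,-1)$ gives $g=(x^2-y^2)^2/2$, to which Example 1 applies.

## 6. Sharpness

All the examples in this section are binary forms. Write $w_\theta=(\cos\theta,\sin\theta)$.

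LEMMA 3 (two-cycles). *Let $f$ be a binary form of degree $N$ with $f(x,-y)=f(x,y)$. Suppose that its coefficient $t_2$ at the pair of coordinate vectors is $-\ell<0$. For all small $\theta>0$ there is an $a(\theta)$ such that the S-HOPM for $g=a(\theta)x^N+f$ interchanges $w_\theta$ and $w_{-\theta}$. As $\theta\to0$,*
$$g(w_\theta)\to(N-1)\ell,\qquad a(\theta)\to(N-1)\ell-f(1,0).$$

*Proof.* Put $\lambda=-f_y(w_\theta)/\sin\theta$, which tends to $N(N-1)\ell>0$. Define $a$ by
$$Na\cos^{N-1}\theta+f_x(w_\theta)=\lambda\cos\theta.$$
Then $\nabla g(w_{\pm\theta})=\lambda w_{\mp\theta}$, and Euler's identity gives $g(w_\theta)=\lambda\cos(2\theta)/N$. Both limits follow. □

THEOREM 3 (optimality of the constants).

(a) *For every $N\ge2$ and $\eta>0$, there are a tensor of order $N$ and a level $c>0$ such that $\kappa>-1-\eta$ on $\Sigma_c$ and $\Sigma_c$ contains a two-cycle of nonparallel vectors.*

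(b) *For every even $N$, the constants $N-1$ and $2-2/N$ in Theorem 2 cannot be decreased. Neither can the constant $3$ in Theorem 2(iii) or the constant $3/4$ in Corollary 1.*

*Proof.* Apply Lemma 3 to $f=\operatorname{Re}(x+iy)^N$, and take $c=g(w_\theta)$. Here $\ell=1$, $a\to N-2$, and $c\to N-1$.

For $N=2$ we have $a=0$ and $\kappa\equiv-1$. For $N\ge3$, the limiting form $(N-2)x^N+f$ attains its maximum $N-1$ on the circle only at $(1,0)$ and, if $N$ is even, at $(-1,0)$. At these points $\kappa=-1$. By compactness, $\kappa\to-1$ uniformly on $\Sigma_c$ as $\theta\to0$. This proves (a).

The multilinear form of $f$ is $\operatorname{Re}(z_1\cdots z_N)$, which has spectral norm $1$. For even $N$ and small $\theta$, the form $ax^N$ is convex. Thus $\nu(\mathcal T)\le d(\mathcal T)\le1$, while $c\to N-1$. This proves that the constants in Theorem 2(i) and (iii) are optimal.

For Theorem 2(ii), fix $\zeta\in(0,1)$ and take
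$$f=\sum_{j=0}^N\binom Nj s_jx^{N-j}y^j,\qquad s_0=0,\quad s_2=-\zeta/L,\quad s_j=0\ \text{ for odd }j.$$
Its unfolding vanishes on the orthogonal complement of the symmetric tensors. Use the symmetrized products of the two coordinate vectors as a basis of the symmetric tensors. In this basis, the quadratic form of the unfolding plus the identity has the matrix
$$B=(s_{i+j})_{i,j=0}^L+\operatorname{diag}\Big(\tbinom Li^{-1}\Big)_{i=0}^L .$$
The leading $2\times2$ block is $\operatorname{diag}(1,(1-\zeta)/L)$. In the leading block of size $i+1$, the number $s_{2i}$ occurs only in the last diagonal entry. We can therefore choose $s_4,s_6,\dots,s_N$ successively so large that $B$ is positive definite.

Lemma 3 gives $a>0$ for small $\theta$, and $ax^N$ has a positive semidefinite unfolding. Hence $\mu(\mathcal T)\le1$, while the value on the two-cycle tends to $\zeta(2-2/N)$. Now let $\zeta\to1$.

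For Corollary 1, take $f=-(x+y)^4-(x-y)^4$. Then $\ell=2$ and $a\to8$. The sum in the corollary equals $8$, and the value on the two-cycle tends to $6$. □

The cycles above lie close to a stationary point. One might still hope to relax (4.5) where the slope $|t_1/t_0|$ is not small. The next result shows that this is impossible on any range of slopes, if the criterion is to hold in all orders.

THEOREM 4 (maximality of the condition). *Let $\omega:[0,\pi/2)\to[0,\infty)$ be continuous and not identically zero. There is a positive definite binary form, of some even degree, such that*
$$\kappa(u,v)>-1-\omega\big(\arctan|t_1/t_0|\big)\quad\text{for all orthonormal }u,v, \tag{6.1}$$
*and for which the S-HOPM fails to converge, even up to sign, from every point of an arc.*

*Proof.* Choose $\theta_1$, $r>0$, and $\omega_0>0$ such that $\omega\ge\omega_0$ on $[2\theta_1-3r,2\theta_1+3r]\subset(0,\pi/2)$. Let $K=[\theta_1-r,\theta_1+r]$. For a large integer $n$, put $b=n^{-2/5}$ and $m=1/n=b^{5/2}$. With $P_b$ as in Example 2, define
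$$g=P_b^{\,n-1}Q,\qquad Q=\big(x^2-y^2-(x^2+y^2)\cos2\theta_1\big)^2+b^2(x^2+y^2)^2 .$$
This form is positive definite and has degree $4n$. On the circle it is even and $\pi$-periodic in $\theta$, so it suffices to check (6.1) on $[0,\pi/2]$. All implied constants below are independent of $n$.

Write $D=\cos2\theta-\cos2\theta_1$. Logarithmic differentiation gives
$$\tau=\frac{t_1}{t_0}=(1-m)p+mq,\qquad q=-\frac{D\sin2\theta}{D^2+b^2},$$
with $p$ as in (4.9). From the definition (4.8),
$$\Lambda[\tau]=(1-m)\Lambda[p]+m\Lambda[q]-2m(1-m)(p-q)^2. \tag{6.2}$$

Outside $K$, the functions $q$ and $q'$ are bounded. By (4.9), $\Lambda[p]\ge b^2$ and $p^2\le\Lambda[p]/(2b^2)$. Hence (6.2) gives
$$\Lambda[\tau]\ge\Lambda[p]\big(1-O(m/b^2)\big)>0$$
for large $n$, because $m/b^2=b^{1/2}$. So $\kappa>-1$ outside $K$.

On $K$ we have
$$p=-\tan2\theta+O(b^2),\qquad \Lambda[p]=O(b^2),\qquad q=O(b^{-1}),\qquad q'=O(b^{-2}).$$
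Thus (6.2) and (4.8) give $\kappa=-1+O(b^{1/2})$. Also,
$$\tau+\tan2\theta=mq+O(b^2)=O(b^{3/2}). \tag{6.3}$$
For large $n$, it follows that $\arctan|\tau|$ lies within $3r$ of $2\theta_1$ and that $-1-\omega_0<\kappa<0$ on $K$. This proves (6.1).

For large $n$ there are points $\theta_-<\theta_1<\theta_+$ of $K$ at which $D=b$ and $D=-b$, respectively. At $\theta_\pm$ we have $mq=\pm\frac12b^{3/2}\sin2\theta_\pm$. By (6.3), $\tau+\tan2\theta$ is negative at $\theta_-$ and positive at $\theta_+$. The iteration map $F(\theta)=\theta+\arctan\tau(\theta)$ therefore satisfies
$$-F(\theta_-)>\theta_-,\qquad -F(\theta_+)<\theta_+ .$$
Since $F'=\kappa<0$ on $K$, the map $-F$ sends $[\theta_-,\theta_+]$ into itself. As $F$ is odd, every orbit starting in this interval alternates between it and its mirror image. The interval is a compact subset of $(0,\pi/4)$, so the orbit does not converge, even up to sign. □

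## 7. Conclusions

For a positive form, convexity requires the turning rate to be nonnegative. Convergence of the S-HOPM from a positive initial value needs only a turning rate greater than $-1$, and only at or above that value. This bound is optimal in every order. The same comparison argument gives optimal thresholds above which the unshifted method converges for any tensor of even order, including estimated cumulant tensors and mixtures with kurtoses of both signs.

The results concern stationary points and local maxima, and they do not guarantee a globally best rank-1 approximation. The boundary case is also not settled here. Example 1 shows that $\kappa\ge-1$ is insufficient in general, but we do not know whether it forces convergence of the iterates for positive definite forms in every dimension.
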